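\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\la{\langle}
\def\ra{\rangle}
\def\h{\hfill$\square$\medskip}
\def\tr{\mathop{\rm tr}\nolimits}
\def\diam{\mathop{\rm diam}\nolimits}
\def\gap{\mathop{\rm gap}\nolimits}
\def\co{\mathop{\rm co}\nolimits}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\bf SUPPORT POINT ALGORITHMS FOR PROJECTING ONTO A MINKOWSKI SUM OF
LOW-DIMENSIONAL CONVEX SETS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} We study the projection onto a compact convex set
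$Q\subset\R^n$ of diameter at most $D$ that is accessible only through its
support points. Gilbert's algorithm reaches error $\epsilon$ in the squared
distance with $O(D^2/\epsilon)$ support points. Suppose that $Q$ is a Minkowski
sum of any number of unknown ellipsoids and convex sets of dimension at most
$r$. We give two randomized algorithms with expected error $\epsilon$ whose
bounds do not depend on $n$, on the number of summands, or on their shapes. The
first takes $O(r^{3/2}D/\sqrt\epsilon)$ rounds of parallel queries, and we prove
that for fixed $r$ no dimension-free bound has a smaller order. The second uses
$O\big(r^7(D^2/\epsilon)^{0.641}\ln^4(3rD^2/\epsilon)\big)$ support points in
total. Both algorithms extend to smooth convex minimization over $Q$, and to the
minimization, from a subgradient oracle alone, of sums of convex Lipschitz
functions that each depend on at most $r$ unknown linear forms. The optimal
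exponent for the total number of support points lies between $1/2$ and $0.641$;
we do not determine it.

\section{Introduction}

Let $Q_1,\ldots,Q_p$ be nonempty compact convex subsets of $\R^n$, and let
$$Q=Q_1+\cdots+Q_p=\{x_1+\cdots+x_p:\ x_i\in Q_i\}$$
be their {\em Minkowski sum}. After a translation, projecting a point onto $Q$
becomes the {\em minimum norm problem}
\begin{equation}\label{main}
\min\{\|x\|^2:\ x\in Q\},
\end{equation}
whose solution we call $x^*$. The {\em error} of $x\in Q$ is
$\|x\|^2-\|x^*\|^2$. It bounds both $\|x-x^*\|^2$ and
$2\|x^*\|(\|x\|-\|x^*\|)$. Throughout, $D>0$ is an upper bound on the diameter
of $Q$, and $0<\epsilon\le D^2$.

Our only access to $Q$ is an oracle which, given $u\in\R^n$, returns a
{\em support point} of $Q$, that is, a maximizer of $\la u,\cdot\ra$ over $Q$.
The summands are not revealed. A {\em round} is a batch of calls whose arguments
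are all chosen before any of the answers is seen. This is the natural model when
only a total response can be observed, such as the endpoint of an extremal
trajectory of a control system or the aggregate demand at posted
prices \cite{PW}.

Gilbert's algorithm \cite{G}, an instance of the Frank--Wolfe method, works in
this model and needs $O(D^2/\epsilon)$ calls. For general convex sets in high
dimension this order is optimal among methods that combine support points
\cite{Jaggi,Lan}. Faster rates are known for strongly convex sets
\cite{GH,T4}, for polytopes with constants depending on their facial geometry
\cite{LJ}, and for cutting plane methods with a factor growing with $n$
\cite{Log}. None of these improves the dimension-free bound for a sum of
segments, thin ellipsoids and small polytopes.

Qin and An \cite{QA} asked whether Gilbert's bound can be improved for Minkowski
sums. Their algorithm NESMINO, based on Nesterov's smoothing \cite{N}, takes
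$O(\epsilon^{-1/2}\ln(1/\epsilon))$ iterations. It needs a stronger oracle,
since each iteration projects onto every constituent set. The methods of
\cite{WXL}, and those of \cite{DJ} for decomposable functions, also access the
summands separately. The closest results for support points use randomized
smoothing \cite{DBW,SN,DT}. In particular, Dubois-Taine, Bach, Berthet and Taylor
\cite{DT} obtain $\widetilde O(\epsilon^{-1/2})$ rounds on any convex set, but
their constants depend on the dimension and their total number of calls is still
$\widetilde O(1/\epsilon)$. In \cite{DG} the cost of smoothing is expressed
through a Gaussian width, which may also grow with $n$.

This leaves two questions about the structure of a Minkowski sum itself.

\smallskip
Question 1: Can the iteration count of NESMINO be reached from support points of
the sum alone, with no dependence on $n$ or $p$?

\smallskip
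Question 2: Can the total number of support points be made polynomially smaller
than Gilbert's, again with no dependence on $n$ or $p$?

\smallskip
We answer both questions positively when every summand is an ellipsoid or has
dimension at most $r$. The algorithms are randomized, and errors are in
expectation. For Question 1 we show that $O(r^{3/2}D/\sqrt\epsilon)$ rounds
suffice, and that $\Omega(D/\sqrt\epsilon)$ rounds are necessary in high
dimension. So for every fixed $r$ the dimension-free number of rounds is
$\Theta(D/\sqrt\epsilon)$. For Question 2 we show that
$$O\Big(r^7\,(D^2/\epsilon)^{(1+\sqrt{17})/8}\,\ln^{7/2}(3rD^2/\epsilon)\Big)$$
calls suffice in total. Here $(1+\sqrt{17})/8=0.6403\ldots$, whatever the value
of $r$. Some dependence on $r$ is necessary, because every set in $\R^n$ is a sum
with one summand.

The algorithms query the support function at $q$ directions, each perturbed by a
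Gaussian random walk along the increments of the iterates. These walks smooth
every hidden summand in its own subspace at once. Averaging over the walks leaves
a nonsmooth remainder of relative size about $1/q$. In the second algorithm, the
remainder is absorbed by solving a minimum norm problem over a shrunken copy of
$Q$, and this problem is solved recursively.

Several ingredients are borrowed. The outer scheme is an accelerated composite
method \cite{N,Tseng}, analyzed through optimistic online learning \cite{RS,WA}.
Random walk perturbations appear in \cite{DLN}, and the potential
$\tr\Sigma^{1/2}$ is that of AdaGrad \cite{DHS}. Subproblems over contracted sets
are used in \cite{DN}. What is added here is the estimate for the walks in
Proposition \ref{key} and the recursion that it makes possible.

Section 2 collects tools of convex analysis, and Section 3 proves the estimate
for the walks. Section 4 sets up the duality gap. Section 5 recalls Gilbert's
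algorithm and proves the lower bound. The two algorithms are in Section 6,
followed by examples in Section 7.

\section{Tools of Convex Analysis}

The norm $\|\cdot\|$ is Euclidean, $P_G$ is the orthogonal projection onto a
subspace $G$, and $\sigma_K(u)=\max_{x\in K}\la u,x\ra$. The letter $C$ denotes
absolute constants whose values may change from line to line. The parameter $r$
is a positive integer.

For a convex Lipschitz function $f:\R^n\to\R$, let $K_f$ be the closure of the
set of slopes of the affine minorants of $f$. This compact convex set contains
all subgradients of $f$, and $\sigma_{K_f}(v)=\lim_{t\to\infty}f(tv)/t$ by
\cite[Theorem 13.3]{R}. Hence $K_{f+g}=K_f+K_g$ and $K_{\sigma_Q}=Q$. A
{\em tangent} of $f$ at $v$ is an affine minorant that equals $f$ at $v$. The
tangents of $\sigma_Q$ at $v$ are the functions $\la x,\cdot\ra$ with $x$ a
support point of $Q$ in the direction $v$.

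\begin{Definition}{\rm
A compact convex set has {\em rank at most $r$} if it is a Hausdorff limit of
finite Minkowski sums of compact convex sets of dimension at most $r$.

An {\em $(r,D)$-sum} is a finite sum $f=\sum_if_i$ of convex Lipschitz functions
with $\dim K_{f_i}\le r$ for all $i$ and $\diam K_f\le D$. The class
$\mathcal F(r,D)$ consists of the convex Lipschitz functions $f$ with
$\diam K_f\le D$ that are pointwise limits of $(r,D)$-sums.}
\end{Definition}

Rank at most $r$ is preserved by Minkowski sums and affine maps. Every ellipsoid
has rank at most $1$, because
$\|Bu\|=\sqrt{\pi/2}\,\E|\la B^\top\xi,u\ra|$ for a standard Gaussian vector
$\xi$. If $Q$ has rank at most $r$ and diameter at most $D$, then
$\sigma_Q\in\mathcal F(r,D)$, as one sees by shrinking the approximating sums
slightly.

The first lemma reduces the summands to dimension $r$ with no loss in $n$ or $p$.

\begin{Lemma}\label{reduce}
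Let $f=\sum_if_i$ be an $(r,D)$-sum. There are $r\times n$ matrices $B_i$ and
convex $1$-Lipschitz functions $\tilde f_i:\R^r\to\R$ such that
$f_i-\tilde f_i\circ B_i$ is linear and, for every positive semidefinite $S$,
$$\sum_i\sqrt{\tr(B_iSB_i^\top)}\le\sqrt{3r}\,D\sqrt{\tr S}.$$
\end{Lemma}
{\bf Proof.} Let $\omega_i$ be the support function of $K_{f_i}-K_{f_i}$. Then
$\sum_i\omega_i(v)\le D\|v\|$. John's theorem states that an origin-symmetric
compact convex set $K$ of dimension at most $r$ satisfies
$K\subset\mathcal E\subset\sqrt r K$ for some centered ellipsoid $\mathcal E$. It
gives $B_i$ with $\omega_i(v)\le\|B_iv\|\le\sqrt r\,\omega_i(v)$. For
$y_i\in K_{f_i}$ we have
$$|f_i(u+v)-f_i(u)-\la y_i,v\ra|\le\omega_i(v)\le\|B_iv\|.$$
So $f_i-\la y_i,\cdot\ra$ is a convex $1$-Lipschitz function of $B_iu$. Extend it
to $\R^r$ by projecting onto the range of $B_i$.

Let $\xi\sim N(0,S)$ and $X_i=\|B_i\xi\|$. From $\E X_i^4\le3(\E X_i^2)^2$ and
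H\"older's inequality we get $\E X_i^2\le3(\E X_i)^2$. Therefore
$$\sum_i(\E X_i^2)^{1/2}\le\sqrt{3r}\;\E\sum_i\omega_i(\xi)
\le\sqrt{3r}\,D\sqrt{\tr S}.$$
\h

The next lemma is related to eluder dimension bounds \cite{RV}. Its proof adapts
the volume argument for exponential weights \cite{HAK}.

\begin{Lemma}\label{leader}
Let $c_1,\ldots,c_T$ be nonnegative affine functions on a compact convex set $Y$
of dimension $d$, and put $\Gamma_j=c_1+\cdots+c_j$. Suppose that
$\Gamma_T\le B$ on $Y$, where $B\ge1$, and that $y_j\in Y$ satisfy
$\Gamma_j(y_j)\le1$. Then
$$\sum_{j=1}^Tc_j(y_j)\le e^2(d+1)(2+d\ln B).$$
\end{Lemma}
{\bf Proof.} The case $d=0$ is clear. Otherwise let $Z_j=\int_Ye^{-\Gamma_j}$,
with $\Gamma_0=0$, and let $t=1/(d+1)$. Restricting the integral to
$(1-t)Y+ty_j$ gives
$$\int_Yc_je^{-\Gamma_j}\ge(1-t)^d\,t\,c_j(y_j)\,e^{-1}Z_j
\ge\frac{c_j(y_j)Z_j}{e^2(d+1)}.$$
Jensen's inequality for the density $e^{-\Gamma_j}/Z_j$ then yields
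$\ln(Z_{j-1}/Z_j)\ge c_j(y_j)/(e^2(d+1))$. Finally, $\Gamma_T\le2$ on
$B^{-1}Y+(1-B^{-1})y_T$, so $Z_T\ge e^{-2}B^{-d}Z_0$. Sum over $j$. \h

\section{Smoothing by Gaussian Random Walks}

For a convex Lipschitz function $F$ and $g\sim N(0,1)$, define the second
difference
$$\psi_F(V,\delta)=\E F\big(V+(1+g)\delta\big)+F(V-\delta)-2F(V).$$
It is nonnegative, additive in $F$, and zero when $F$ is affine. If $F$ is
$1$-Lipschitz, then $\psi_F\le3\|\delta\|$, and $\psi_F$ is $4$-Lipschitz in $V$
and $3$-Lipschitz in $\delta$. For a positive semidefinite $\Sigma$ and a
standard Gaussian vector $\xi$, put
$$\mu_F(\delta,\Sigma)=\sup_V\E\,\psi_F(V+\Sigma^{1/2}\xi,\delta).$$
This quantity does not increase when $\Sigma$ increases.

\begin{Lemma}\label{gauss}
If $F:\R^r\to\R$ is convex and $1$-Lipschitz, then
$$\mu_F(\delta,\Sigma)\le
C\sqrt r\,\big(\tr(\Sigma+\delta\delta^\top)^{1/2}-\tr\Sigma^{1/2}\big).$$
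\end{Lemma}
{\bf Proof.} By continuity we may assume $\delta\ne0$ and $\Sigma\succ0$. Let
$\lambda_k$ be the eigenvalues of $\Sigma$, and let $\delta^k$ be the coordinates
of $\delta$ in an eigenbasis. Put
$\chi(t)=\sum_k(\delta^k)^2/(\lambda_k+t^2)$. Since
$\int_0^\infty\ln(1+\lambda/t^2)\,dt=\pi\sqrt\lambda$ and
$\det(\Sigma+\delta\delta^\top+t^2I)=(1+\chi(t))\det(\Sigma+t^2I)$, we have
$$t_0:=\pi\big(\tr(\Sigma+\delta\delta^\top)^{1/2}-\tr\Sigma^{1/2}\big)
=\int_0^\infty\ln(1+\chi(t))\,dt.$$
The function $\chi$ decreases, so $t_0\ge t_0\ln(1+\chi(t_0))$ and
$\chi(t_0)\le2$. As $\ln(1+x)\ge x/2$ on $[0,2]$, it follows that
$\int_{t_0}^\infty\chi\le2t_0$.

Write $\delta=\delta'+\delta''$, where $\delta'$ carries the coordinates with
$\lambda_k\le t_0^2$. For the other coordinates,
$\int_{t_0}^\infty(\lambda_k+t^2)^{-1}dt\ge\pi/(4\sqrt{\lambda_k})$. Hence
$$\|\delta'\|^2\le2t_0^2\chi(t_0)\le4t_0^2,\qquad
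\la\delta'',\Sigma^{-1/2}\delta''\ra\le3t_0.$$

The function $\Phi(V)=\E F(V+\Sigma^{1/2}\xi)$ is smooth, convex and
$1$-Lipschitz. Gaussian integration by parts gives
$$\tr(\Sigma^{1/4}\,\nabla^2\Phi(V)\,\Sigma^{1/4})
=\E\la\xi,\nabla F(V+\Sigma^{1/2}\xi)\ra\le\sqrt r,$$
so $\nabla^2\Phi\preceq\sqrt r\,\Sigma^{-1/2}$. For every real $t$ we obtain
$$\Phi(V+t\delta)-\Phi(V)-t\la\nabla\Phi(V),\delta\ra
\le4|t|\,t_0+\tfrac32t^2\sqrt r\,t_0.$$
Add this inequality for $t=-1$ to its expectation for $t=1+g$. The linear terms
cancel, and the left side becomes
$\psi_\Phi(V,\delta)=\E\,\psi_F(V+\Sigma^{1/2}\xi,\delta)$. \h

Fix positive integers $T$ and $q$, and put $L=\ln(3rqT)$ and
$\alpha_j=j(j+1)/2$. Let $\mathcal G_1\subset\cdots\subset\mathcal G_{T+1}$ be
$\sigma$-fields. For $1\le j\le T$, let $(g_j^1,\ldots,g_j^q)$ be a standard
Gaussian vector that is $\mathcal G_{j+1}$-measurable and independent of
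$\mathcal G_j$. A sequence $z_0,\ldots,z_T$ is {\em admissible} if $z_0$ is
deterministic and each $z_j$, $j\ge1$, is bounded and
$\mathcal G_j$-measurable. For such a sequence define
\begin{equation}\label{walk}
\delta_j=j(z_j-z_{j-1}),\quad U_j=\sum_{i=1}^jiz_i,\quad
w_j^l=\sum_{i=1}^jg_i^l\delta_i,\quad V_j^l=U_{j-1}+jz_{j-1}+w_{j-1}^l.
\end{equation}
Note that $V_j^l=U_j-\delta_j+w_{j-1}^l$. For a convex Lipschitz $f$, put
$F_j(U)=\alpha_jf(U/\alpha_j)$ and
$$\Theta=\sum_{j=1}^T\|\delta_j\|^2,\qquad
\Psi=\frac1q\sum_{j=1}^T\sum_{l=1}^q\psi_{F_j}(V_j^l,\delta_j),\qquad
J=\sum_{j=1}^Tjf(z_j)-F_T(U_T)\ge0.$$
The quantity $\Psi$ will bound the loss caused by linearizing $f$. Let
$b_j=\max_l\psi_{F_j}(V_j^l,\delta_j)$. We will use the estimate
\begin{equation}\label{zdiff}
\|z_i-z_j\|\le\sum_k\|\delta_k\|/k\le2\sqrt\Theta.
\end{equation}

The increments $\delta_j$ depend on the past of the walks, so the walks are
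neither independent nor Gaussian. We handle this by completing them to Gaussian
vectors with prescribed covariances.

\begin{Lemma}\label{sample}
Let $f:\R^r\to\R$ be convex and $1$-Lipschitz. For an admissible sequence in
$\R^r$ with $\E\Theta=1$,
$$\E\Psi\le Cr+\frac{Cr^2L}{q}\Big(1+\E\sum_jb_j\Big).$$
\end{Lemma}
{\bf Proof.} Let $\Sigma_j=\sum_{i\le j}\delta_i\delta_i^\top$. Let $\mathcal N$
be the set of tuples $(j,V,\delta,\Sigma,b)$ in which $1\le j\le T$ and
\begin{itemize}
\item $V$ ranges over a $1/T$-net of the ball with center $\alpha_jz_0$ and
radius $2T^{5/2}$;
\item $\delta$ ranges over a $1/T$-net of the ball with center $0$ and radius
$\sqrt T$;
\item $\Sigma$ ranges over a finite set of positive semidefinite matrices such
that each $\Sigma'\succeq0$ with $\tr\Sigma'\le T$ satisfies
$\Sigma'\preceq\Sigma\preceq\Sigma'+(rqT^3)^{-1}I$ for some member $\Sigma$;
\item $b$ ranges over the numbers $2^k/T\le28\sqrt T$ with $k=0,1,\ldots$
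\end{itemize}
The usual volume bound lets us choose these sets with
$\nu:=\ln(T|\mathcal N|)\le Cr^2L$.

Take standard Gaussian vectors $\xi^1,\ldots,\xi^q$ in $\R^r$, independent of
each other and of everything else. Fix a tuple. Let $\hat\delta_i=\delta_i$ if
$\Sigma_i\preceq\Sigma$, and $\hat\delta_i=0$ otherwise. Then $\hat\delta_i$ is
$\mathcal G_i$-measurable and
$\hat\Sigma:=\sum_{i<j}\hat\delta_i\hat\delta_i^\top\preceq\Sigma$. Define
$$\hat w^l=\sum_{i<j}g_i^l\hat\delta_i+(\Sigma-\hat\Sigma)^{1/2}\xi^l.$$
For $t_1,\ldots,t_q\in\R^r$, integration over the $\xi^l$ gives
$$\E e^{{\rm i}\sum_l\la t_l,\hat w^l\ra}
=e^{-\frac12\sum_l\la t_l,\Sigma t_l\ra}\;
\E\prod_{i<j}\exp\sum_l\Big({\rm i}\,g_i^l\la t_l,\hat\delta_i\ra
+\tfrac12\la t_l,\hat\delta_i\ra^2\Big).$$
Each factor in the product is bounded and has conditional expectation $1$ given
$\mathcal G_i$. Thus $\hat w^1,\ldots,\hat w^q$ are independent with law
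$N(0,\Sigma)$. Since $\E e^X\le e^{2\E X}$ for $X\in[0,1]$, Markov's inequality
shows that
\begin{equation}\label{chernoff}
\frac1q\sum_l\min\{b,\psi_{F_j}(V+\hat w^l,\delta)\}
\le2\mu_{F_j}(\delta,\Sigma)+\frac{\nu b}q
\end{equation}
fails with probability at most $e^{-\nu}$.

Let $\mathcal A$ be the event that \eqref{chernoff} holds for all tuples, that
$\Theta\le T$, and that $\sum_l\|\xi^l\|^2\le rqT$. Its complement has
probability at most $3/T$. As $\Psi\le3\sqrt{T\Theta}$, the complement
contributes at most $3\sqrt3$ to $\E\Psi$.

Work on $\mathcal A$ and fix $j$. By \eqref{zdiff}, the point $U_j-\delta_j$ lies
within $2T^{5/2}$ of $\alpha_jz_0$. Choose a tuple that approximates
$(U_j-\delta_j,\delta_j,\Sigma_{j-1})$ as above and has
$b_j+11/T\le b\le2(b_j+11/T)$. Then $\hat\delta_i=\delta_i$ for $i<j$, and
$\|\hat w^l-w_{j-1}^l\|\le1/T$. Hence
$$|\psi_{F_j}(V+\hat w^l,\delta)-\psi_{F_j}(V_j^l,\delta_j)|\le11/T,$$
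and the truncation in \eqref{chernoff} has no effect. Also
$\mu_{F_j}(\delta,\Sigma)\le\mu_{F_j}(\delta_j,\Sigma_{j-1})+3/T$. Summing over
$j$ gives
$$\Psi\le17+2\sum_j\mu_{F_j}(\delta_j,\Sigma_{j-1})
+\frac{2\nu}q\Big(11+\sum_jb_j\Big).$$
By Lemma \ref{gauss}, the middle sum is at most
$C\sqrt r\,\tr\Sigma_T^{1/2}\le Cr\sqrt\Theta$. Take expectations. \h

The obvious bound $\sum_jb_j\le3\sqrt{T\Theta}$ suffices for our first algorithm.
The second needs a bound without the factor $\sqrt T$.

\begin{Lemma}\label{kink}
Let $f:\R^r\to\R$ be convex and $1$-Lipschitz, and let
$\rho=2\sqrt\Theta+\max_{j,l}\|w_j^l\|$. For every outcome,
$$\sum_jb_j\le Cr^2L\,(J+\rho).$$
\end{Lemma}
{\bf Proof.} We may assume $\rho>0$. For an affine minorant $y$ of $f$, the
function $f-y$ is nonnegative and $2$-Lipschitz. Put $c_j(y)=j(f-y)(z_j)$ and
$\Gamma_j=c_1+\cdots+c_j$. Then
$$\Gamma_j(y)=J_j+\alpha_j(f-y)(U_j/\alpha_j),\qquad
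J_j:=\sum_{i\le j}if(z_i)-F_j(U_j).$$
Convexity gives $J_1\le\cdots\le J_T=J$. Consequently
\begin{equation}\label{tangent}
\Gamma_j(y)\le J+2\|V-U_j\|\quad\mbox{if $y$ is a tangent at $V/\alpha_j$.}
\end{equation}

Let $H=J+2\rho$, and let $\bar c_j$ be the supremum of $c_j(y)$ over the affine
minorants with $\Gamma_j(y)\le H$. Take any such minorants $y_1,\ldots,y_T$. By
\eqref{zdiff}, $(f-y_j)(z_i)\le H+2\rho\le2H$ for all $i$ and $j$. So
$\Gamma_T\le2T^2H$ on $\co\{y_1,\ldots,y_T\}$, a set of dimension at most $r+1$.
Applying Lemma \ref{leader} to $c_j/H$ and taking suprema, we obtain
\begin{equation}\label{cbar}
\sum_j\bar c_j\le Cr^2LH.
\end{equation}

Next, if $\Gamma_j(y)\le J+2\kappa\rho$ with $\kappa\ge1$, then
$c_j(y)\le\kappa\bar c_j$. Indeed, let $y^\circ$ be a tangent at $U_j/\alpha_j$.
By \eqref{tangent}, the minorant $y'=y/\kappa+(1-1/\kappa)y^\circ$ has
$\Gamma_j(y')\le H$, and $c_j(y)\le\kappa c_j(y')$.

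Now let $j\ge2$ and $t\in\R$, and let $y$ be a tangent at
$(V_j^l+t\delta_j)/\alpha_j$. We have
$\|V_j^l+t\delta_j-U_j\|\le(1+|t|)\rho$ and $\Gamma_{j-1}\le\Gamma_j$. Hence
$c_j(y)\le(1+|t|)\bar c_j$ and $c_{j-1}(y)\le(1+|t|)\bar c_{j-1}$. With
$\Delta=j(f(z_j)-f(z_{j-1}))$,
$$\la\nabla y,\delta_j\ra=\Delta-c_j(y)+\frac j{j-1}\,c_{j-1}(y).$$
It follows that
$$F_j(V_j^l+t\delta_j)-F_j(V_j^l)\le t\la\nabla y,\delta_j\ra
\le t\Delta+|t|(1+|t|)(\bar c_j+2\bar c_{j-1}).$$
Use this with $t=-1$ and, in expectation over a new Gaussian variable $g$, with
$t=1+g$. The terms containing $\Delta$ cancel, so
$b_j\le C(\bar c_j+\bar c_{j-1})$. Since $b_1\le3\rho$, the result follows from
\eqref{cbar}. \h

\begin{Proposition}\label{key}
Let $f\in\mathcal F(r,D)$. Every admissible sequence in $\R^n$ satisfies
\begin{align}
\E\Psi&\le C\Big(r^{3/2}+\frac{r^{5/2}L\sqrt T}q\Big)D\sqrt{\E\Theta},
\label{key1}\\
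\E\Psi&\le C\Big(r^{3/2}+\frac{r^{9/2}L^2}{\sqrt q}\Big)D\sqrt{\E\Theta}
+\frac{Cr^4L^2}q\,\E J.\label{key2}
\end{align}
\end{Proposition}
{\bf Proof.} First let $f$ be $1$-Lipschitz on $\R^r$, and put
$s=\sqrt{\E\Theta}$. Doob's inequality gives $\E\max_j\|w_j^l\|^2\le4s^2$, so
$\E\rho\le4\sqrt q\,s$. If $s=0$, then $\Psi=0$. Otherwise apply Lemma
\ref{sample} to the function $f(s\,\cdot)/s$ and the sequence $z_j/s$. Together
with $\sum_jb_j\le3\sqrt{T\Theta}$ and with Lemma \ref{kink}, respectively, it
gives
$$\E\Psi\le C\Big(r+\frac{r^2L\sqrt T}q\Big)s,\qquad
\E\Psi\le C\Big(r+\frac{r^4L^2}{\sqrt q}\Big)s+\frac{Cr^4L^2}q\,\E J.$$

For an $(r,D)$-sum, apply these bounds to each function $\tilde f_i$ of Lemma
\ref{reduce} and the admissible sequence $(B_iz_j)_j$. The corresponding value of
$s^2$ is $\tr(B_iSB_i^\top)$, where $S=\E\sum_j\delta_j\delta_j^\top$. Both
$\Psi$ and $J$ are additive in $f$ and vanish on affine functions. Summing over
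$i$ and using Lemma \ref{reduce} proves \eqref{key1} and \eqref{key2}.

Finally, a pointwise convergent sequence of $(r,D)$-sums has bounded subgradients
at $0$, and hence bounded Lipschitz constants. Keeping the admissible sequence
fixed, we pass to the limit by dominated convergence. \h

\section{Duality for Minimum Norm Problems}

The recursion requires a problem more general than the dual of \eqref{main}:
\begin{equation}\label{comp}
\min\{f(u)+\varphi(u):\ u\in\R^n\}.
\end{equation}
Here $f\in\mathcal F(r,D)$, and $\varphi:\R^n\to\R\cup\{+\infty\}$ is proper,
lower semicontinuous and strongly convex with some modulus $\gamma>0$. The oracle
returns an arbitrary tangent of $f$ at the queried point. A {\em cut} is a convex
combination of returned tangents. For an affine function $\ell$, let $z(\ell)$ be
the minimizer of $\varphi+\ell$, and let $\Lambda(\ell)$ be the minimum value. We
assume that $z(\ell)$ can be computed; it depends only on the slope of $\ell$.
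For a cut $\ell$, define
$$\gap(u,\ell)=f(u)+\varphi(u)-\Lambda(\ell).$$
Since $\ell\le f$,
\begin{equation}\label{gap}
\gap(u,\ell)\ge(f+\varphi)(u)-\min(f+\varphi),\qquad
\gap(u,\ell)\ge\frac\gamma2\|u-z(\ell)\|^2.
\end{equation}
Let $Z(\varphi)=\co\{z(\ell):\ \nabla\ell\in K_f\}$. The point $z(\ell)$ is a
$1/\gamma$-Lipschitz function of $\nabla\ell$, so $\diam Z(\varphi)\le D/\gamma$.

\begin{Definition}{\rm
A {\em $\tau$-solver} is a randomized procedure which, for every $\varphi$ and
$\gamma$ as above, returns a point $u\in Z(\varphi)$ and a cut $\ell$ with
$$\E\gap(u,\ell)\le\frac{D^2}{\gamma\tau^2}.$$}
\end{Definition}

\begin{Proposition}\label{dual}
{\rm (i)} There is a $1$-solver that makes two calls.\\
{\rm (ii)} Let $f=\sigma_Q$ and $\varphi=\frac12\|\cdot\|^2$. Every cut has the
form $\ell=\la x,\cdot\ra$ with $x\in Q$, and $z(\ell)=-x$. For every $u$,
$$\|x-x^*\|^2\le\|x\|^2-\|x^*\|^2\le2\gap(u,\ell).$$
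\end{Proposition}
{\bf Proof.} (i) Let $\ell_0$ be a tangent at $0$, let $\ell_1$ be a tangent at
$z(\ell_0)$, and put $u=z(\ell_1)$. Then
$\gap(u,\ell_1)=f(u)-\ell_1(u)\le D\|u-z(\ell_0)\|\le D^2/\gamma$.

(ii) We have $\Lambda(\ell)=-\frac12\|x\|^2$ and
$\sigma_Q(u)+\frac12\|u\|^2\ge\la u,x^*\ra+\frac12\|u\|^2\ge-\frac12\|x^*\|^2$.
This proves the second inequality. The first follows from
$\la x^*,x-x^*\ra\ge0$. \h

\section{The Gilbert Algorithm and Lower Bounds}

At a point $x\in Q$, Gilbert's algorithm asks for a support point $\bar x$ in the
direction $-x$ and moves to the point of least norm on the segment
$[x,\bar x]$. The standard obstruction to a better rate is the unit simplex with
$m$ vertices \cite{Jaggi}. There, a convex combination of $N$ vertices has error
at least $1/N-1/m$. So the rate $1/N$ cannot be improved by combining support
points when summands of dimension $2N$ are allowed.

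We now show that rank one already forces $\Omega(D/\sqrt\epsilon)$ rounds, for
arbitrary randomized algorithms. The construction is a chain of the kind used for
linear equations in \cite{Nem}. Its links are hidden by random rotations, in the
spirit of \cite{WS,SER}.

\begin{Theorem}\label{lower}
Let $k,N\ge1$ and $n=2N(4k+2)(4k+3)$. For every randomized algorithm that makes
at most $N$ support point queries in at most $k$ rounds, there is a (degenerate)
ellipsoid $Q\subset\R^n$ of diameter at most $D$ for which the output
$x\in\R^n$ satisfies
$$\E\|x-x^*\|^2\ge\frac{D^2}{256\,(2k+1)^2}.$$
\end{Theorem}
{\bf Proof.} By scaling, take $D=4$. We use a random ellipsoid, so we may assume
that the algorithm is deterministic. Put $s=4k+2$ and $d=2N(4k+3)$, and write
$\R^n=(\R^d)^s$. Let $O_1,\ldots,O_{s-1}$ be independent Haar orthogonal
$d\times d$ matrices. Fix a unit vector $e_1\in\R^d$ and put $e_{j+1}=O_je_j$.
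Define
$$Bu=(u_{j+1}-O_ju_j)_{j=1}^{s-1},\qquad x^0=(s^{-1/2}e_1,0,\ldots,0),\qquad
Q=\{x^0+B^\top v:\ \|v\|\le1\}.$$
Since $\|B\|\le2$, the diameter of $Q$ is at most $4$. The vector with blocks
$v_j=s^{-1/2}(1-j/s)e_{j+1}$ has norm at most $1$, and
$x^0+B^\top v=s^{-3/2}(e_1,\ldots,e_s)$. This point lies in $\ker B$, while
$Q\subset x^0+(\ker B)^\perp$. It is therefore $x^*$.

The oracle returns $x^0+B^\top Bu/\|Bu\|$, or $x^0$ if $Bu=0$. This answer is
determined by the vectors $O_ju_j$ and $O_j^\top u_{j+1}$. Split each round into
two stages. The first reveals $O_ju_j$ for all $j$ and all queries $u$ of the
round, and the second reveals $O_j^\top u_{j+1}$. The information $\mathcal H_t$
after $t$ stages specifies each $O_j$ on a subspace $E_j^t$ of dimension at most
$2N$. Each stage prescribes $O_j$ or $O_j^\top$ on a subspace determined by the
earlier information. By invariance of Haar measure, the $O_j$ remain independent
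given $\mathcal H_t$, and $O_j$ maps $(E_j^t)^\perp$ onto $(O_jE_j^t)^\perp$ by a
uniformly random isometry.

For $0\le t\le2k$, let $\pi_t$ be the supremum of $\E\|P_Ge_j\|^2$ over
$t+2\le j\le s$ and over all $\mathcal H_t$-measurable subspaces $G\subset\R^d$
of dimension at most $2N$. Fix such $j$ and $G$, and put $E=E_{j-1}^t$ and
$F=O_{j-1}E$. Given $\mathcal H_t$ and $e_{j-1}$, the vector $e_j$ is the sum of
$O_{j-1}P_Ee_{j-1}$ and a rotation invariant vector in $F^\perp$ of norm at most
$1$. Hence
$$\E\|P_Ge_j\|^2\le\E\|P_Ee_{j-1}\|^2+\frac{2N}{d-2N}
=\E\|P_Ee_{j-1}\|^2+\frac1s.$$
For $t=0$ the first term is zero. For $t\ge1$ we use
$\|P_Ee_{j-1}\|=\|P_Fe_j\|$. The subspace $E$ is $\mathcal H_{t-1}$-measurable if
$t$ is odd, and $F$ is if $t$ is even. In both cases the first term is at most
$\pi_{t-1}$. Thus $\pi_{2k}\le(2k+1)/s=1/2$.

For each of the $s/2$ indices $j\ge2k+2$, take $G$ to be the span of the block
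$x_j$ of the output. This gives $\E\|x_j-s^{-3/2}e_j\|^2\ge s^{-3}/2$. Summing,
$\E\|x-x^*\|^2\ge1/(4s^2)$, which is the claim for $D=4$. \h

\section{Smoothing Algorithms for Minimum Norm Problems}

Both algorithms are instances of the following {\bf R}andom {\bf W}alk
{\bf S}moothing scheme (RWS) for \eqref{comp}. A fraction $1-a$ of $f$ is
linearized at $q$ perturbed points. The remaining fraction $a$ is passed to an
inner solver. We write $\theta_j=j/\alpha_j=2/(j+1)$.

\begin{center}
\begin{tabular}{|l|}
\hline
\multicolumn{1}{|c|}{\bf RWS}\\
\hline
{\small INITIALIZE}: $T$, $q$, $a\in[0,1]$ and, if $a>0$, a $\tau'$-solver.\\
Query a tangent $\ell_0$ at $0$. Set $z_0=z(\ell_0)$, $U_0=0$ and $w_0^l=0$.\\
{\bf For $j=1,\ldots,T$ do the following}\\
\quad 1. Query tangents at $(U_{j-1}+jz_{j-1}+w_{j-1}^l)/\alpha_j$ for
$l=1,\ldots,q$.\\
\qquad\ Let $\hat\ell_j$ be their average.\\
\quad 2. Set $\ell_j'=(1-\theta_j)\ell_{j-1}+(1-a)\theta_j\hat\ell_j$.\\
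\quad 3. If $a=0$, set $\ell_j=\ell_j'$ and $z_j=z(\ell_j)$.\\
\qquad\ If $a>0$, run the solver on $\varphi_j=(\varphi+\ell_j')/(a\theta_j)$
to get $(z_j,\tilde\ell_j)$,\\
\qquad\ and set $\ell_j=\ell_j'+a\theta_j\tilde\ell_j$.\\
\quad 4. Draw independent $g_j^1,\ldots,g_j^q\sim N(0,1)$.\\
\qquad\ Set $U_j=U_{j-1}+jz_j$ and $w_j^l=w_{j-1}^l+g_j^l\,j(z_j-z_{j-1})$.\\
{\bf Return} $u=U_T/\alpha_T$ and $\ell=\ell_T$.\\
\hline
\end{tabular}
\end{center}

The scheme uses only the slopes of the tangents. Each $\ell_j$ is a cut. Since
$\nabla\ell_j'+a\theta_jK_f\subset K_f$, we have $Z(\varphi_j)\subset Z(\varphi)$.
Hence all $z_j$, and the output $u$, lie in $Z(\varphi)$. We condition on
$\ell_0$, and let $\mathcal G_j$ be generated by everything that happens before
step 4 of iteration $j$. Then $(z_j)$ is admissible, and the notation
\eqref{walk} applies.

\begin{Proposition}\label{one}
The output of {\rm RWS} satisfies
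$$\alpha_T\,\E\gap(u,\ell)\le\E\Psi-a\,\E J+D\sqrt{\E\Theta}
-\frac\gamma{16}\,\E\Theta
+\Big(\frac1{16}+\frac{4a^2T}{\tau'^2}\Big)\frac{D^2}\gamma,$$
where the term containing $\tau'$ is absent if $a=0$.
\end{Proposition}
{\bf Proof.} Put $\Lambda_j=\Lambda(\ell_j)$ and
$$\eta_j=(\varphi+\ell_j'+a\theta_jf)(z_j)-\Lambda_j
\ \ge\ \frac\gamma2\|z_j-z(\ell_j)\|^2.$$
If $a=0$, then $\eta_j=0$. Otherwise $\eta_j$ is $a\theta_j$ times the gap of the
inner solver, and $\varphi_j$ has modulus $\gamma/(a\theta_j)$. So
$\E\eta_j\le a^2\theta_j^2D^2/(\gamma\tau'^2)$. As $\alpha_j\theta_j^2\le2$,
\begin{equation}\label{inner}
\sum_j\alpha_j\,\E\eta_j\le\frac{2a^2TD^2}{\gamma\tau'^2}.
\end{equation}

Since $\alpha_j(1-\theta_j)=\alpha_{j-1}$,
$$\alpha_j(\Lambda_j+\eta_j)=\alpha_{j-1}(\varphi+\ell_{j-1})(z_j)
+j\big(\varphi+(1-a)\hat\ell_j+af\big)(z_j).$$
For $j\ge2$, strong convexity gives
$$(\varphi+\ell_{j-1})(z_j)\ge\Lambda_{j-1}+\frac\gamma2\|z_j-z(\ell_{j-1})\|^2
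\ge\Lambda_{j-1}+\frac\gamma4\|z_j-z_{j-1}\|^2-\eta_{j-1},$$
and $\alpha_{j-1}\ge j^2/4$. For $j=1$ we have $\alpha_0=0$ and
$\|\delta_1\|\le D/\gamma$. Summing over $j$, and using
$\alpha_T\varphi(u)\le\sum_jj\varphi(z_j)$, we find
\begin{equation}\label{path}
\alpha_T\gap(u,\ell)\le(1-a)\mathcal R-aJ-\frac\gamma{16}\Theta
+\frac{D^2}{16\gamma}+2\sum_j\alpha_j\eta_j,
\end{equation}
where $\mathcal R=F_T(U_T)-\sum_jj\hat\ell_j(z_j)$.

It remains to show that $\E\mathcal R\le\E\Psi+D\sqrt{\E\Theta}$. Fix $l$. Write
$X_j=U_j+w_j^l$ and $V=V_j^l$, and let $y_j^l$ be the tangent returned at
$V/\alpha_j$. Then $V=X_{j-1}+jz_{j-1}$ and $X_j=V+(1+g_j^l)\delta_j$. With
$F_0(X_0)=0$, we have
\begin{align*}
F_j(V)=\alpha_jy_j^l(V/\alpha_j)
&\le F_{j-1}(X_{j-1})+jy_j^l(z_j)-\la\nabla y_j^l,\delta_j\ra\\
&\le F_{j-1}(X_{j-1})+jy_j^l(z_j)+F_j(V-\delta_j)-F_j(V).
\end{align*}
By the definition of $\psi$, this means
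$$\E[F_j(X_j)\mid\mathcal G_j]\le F_{j-1}(X_{j-1})+jy_j^l(z_j)
+\psi_{F_j}(V_j^l,\delta_j).$$
For any fixed $x\in K_f$, convexity and $\diam K_f\le D$ give
$$F_T(U_T)\le F_T(X_T)-\la x,w_T^l\ra+D\|w_T^l\|.$$
Moreover, $\E w_T^l=0$ and $\E\|w_T^l\|^2=\E\Theta$. Sum over $j$ and average
over $l$ to obtain the bound on $\E\mathcal R$. This bound is nonnegative, so it
also holds for $(1-a)\E\mathcal R$. Now use \eqref{inner} and \eqref{path}. \h

\begin{Theorem}\label{rounds}
Let $f\in\mathcal F(r,D)$ and $\tau\ge1$. For a suitable absolute constant $C_1$,
{\rm RWS} with
$$a=0,\qquad T=\lceil C_1r^{3/2}\tau\rceil,\qquad
q=\lceil r\sqrt T\ln(3rT)\rceil$$
is a $\tau$-solver. It takes $O(r^{3/2}\tau)$ rounds and makes
$O(r^{13/4}\tau^{3/2}\ln(3r\tau))$ calls.
\end{Theorem}
{\bf Proof.} Here $L\le C\ln(3rT)$, so \eqref{key1} gives
$\E\Psi\le Cr^{3/2}D\sqrt{\E\Theta}$. We use the inequality
\begin{equation}\label{young}
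At-\gamma t^2/16\le4A^2/\gamma
\end{equation}
with $t=\sqrt{\E\Theta}$. Proposition \ref{one} then yields
$\alpha_T\E\gap(u,\ell)\le Cr^3D^2/\gamma$, where $C$ does not depend on $C_1$.
Since $\alpha_T\ge T^2/2$, any large $C_1$ will do. There are $T+1$ rounds and
$Tq+1$ calls. \h

When $a>0$, the term $-a\,\E J$ in Proposition \ref{one} can cancel the last term
of \eqref{key2}. This allows far fewer walks, at the price of inner problems. The
inner problems are much smaller than the original one.

\begin{Theorem}\label{total}
Let $f\in\mathcal F(r,D)$ and $\beta=(1+\sqrt{17})/4=1.2807\ldots$ For every
$\tau_0\ge1$ there is a $\tau_0$-solver that makes
$O\big(r^7\tau_0^{\beta}\ln^{7/2}(3r\tau_0)\big)$ calls.
\end{Theorem}
{\bf Proof.} Let $P=C_2r^2\ln(3r\tau_0)$, where $C_2\ge1$ is an absolute constant
to be chosen. We construct a $\tau$-solver for each $0<\tau\le\tau_0$. For
$\tau\le1$ use Proposition \ref{dual}(i). For $\tau>1$ use RWS with
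$$T=\lceil P\tau\rceil,\qquad a=\frac{\tau^{1-1/\beta}}{16\sqrt T},\qquad
q=\Big\lceil\frac{P^2}a\Big\rceil,\qquad\tau'=\frac{\tau^{1-1/\beta}}{4P},$$
and with the $\tau'$-solver given by the same construction. The recursion ends
because $\tau'\le\tau/4$. Since $1/\beta>1/2$ and $P\tau\le T\le2P\tau$, we have
$a\le1$ and
\begin{equation}\label{qsize}
P^{5/2}\le q\le24P^{5/2}\tau^{1/\beta-1/2}.
\end{equation}

We first check the accuracy. By \eqref{qsize},
$L\le C(1+\ln C_2)\ln(3r\tau_0)$. Thus $r^2L\le\kappa P$, where
$\kappa=C(1+\ln C_2)/C_2$. Take $C_2$ large enough that $\kappa\le1$. Using
$r^{1/2}\le P^{1/4}$, we obtain
$$r^{3/2}\le\kappa P,\qquad
\frac{r^{9/2}L^2}{\sqrt q}\le\kappa^2r^{1/2}P^{3/4}\le\kappa P,\qquad
\frac{r^4L^2}q\le\kappa^2a.$$
For large $C_2$, inequality \eqref{key2} therefore gives
$\E\Psi\le C\kappa PD\sqrt{\E\Theta}+a\,\E J$. Also $4a^2T/\tau'^2=P^2/4$ and
$\kappa P\ge1$. By Proposition \ref{one} and \eqref{young},
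$$\alpha_T\,\E\gap(u,\ell)\le\Big(C\kappa^2+\frac14\Big)\frac{P^2D^2}\gamma
\le\frac{P^2D^2}{2\gamma}$$
once $C_2$ is large enough. As $\alpha_T\ge P^2\tau^2/2$, we have a
$\tau$-solver.

Let $N(\tau)$ be its number of calls. For $\tau>1$,
$$N(\tau)\le1+T\big(q+N(\tau')\big).$$
We show by induction that $N(\tau)\le\max\{2,C_3P^{7/2}\tau^\beta\}$. The number
$\beta$ solves $\beta=\frac12+\frac1\beta$. So \eqref{qsize} gives
$1+T(q+2)\le CP^{7/2}\tau^\beta$. Moreover,
$$T\tau'^\beta\le2P\tau\,\frac{\tau^{\beta-1}}{4P}=\frac{\tau^\beta}2.$$
Hence $N(\tau)\le(C+C_3/2)P^{7/2}\tau^\beta$, and $C_3=2C$ closes the induction.
\h

We can now answer the two questions of the introduction.

\begin{Corollary}\label{answer}
Let $Q\subset\R^n$ have rank at most $r$ and diameter at most $D$, and let
$0<\epsilon\le D^2$. Given $r$, $D$ and a support point oracle for $Q$, a point
$x\in Q$ with $\E\|x\|^2-\|x^*\|^2\le\epsilon$ can be found in either of the
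following ways:\\
{\rm (i)} in $O(r^{3/2}D/\sqrt\epsilon)$ rounds, with
$O\big(r^{13/4}(D^2/\epsilon)^{3/4}\ln(3rD^2/\epsilon)\big)$ calls in total;\\
{\rm (ii)} with
$O\big(r^7(D^2/\epsilon)^{(1+\sqrt{17})/8}\ln^{7/2}(3rD^2/\epsilon)\big)$ calls
in total.\\
Conversely, an algorithm that achieves this for all such $Q$ in all dimensions,
with a number of calls bounded independently of $n$, needs
$\Omega(D/\sqrt\epsilon)$ rounds as $\epsilon/D^2\to0$.
\end{Corollary}
{\bf Proof.} Take $\tau=D\sqrt{2/\epsilon}$ in Theorems \ref{rounds} and
\ref{total}, and apply Proposition \ref{dual}(ii). The converse follows from
Theorem \ref{lower}, since ellipsoids have rank at most $1$. \h

\begin{Remark}{\rm
If the oracle is computed by adding support points of $Q_1,\ldots,Q_p$, then the
convex weights that produce $x$ also produce points $x_i\in Q_i$ with
$x=\sum_ix_i$. These points satisfy
$$\sum_i\big(\sigma_{Q_i}(u)-\la u,x_i\ra\big)+\frac12\|u+x\|^2=\gap(u,\ell).$$
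So $u$ is an approximate common normal. This is a quantitative form of the
decomposition of $x^*$ described in \cite{QA}.}
\end{Remark}

\section{Illustrative Examples}

The following examples are consequences of the theorems above. We have not run
numerical experiments.

\begin{Example}{\rm
A sum of any number of ellipsoids, of arbitrary dimensions and eccentricities,
has rank at most $1$. Adding polytopes with at most $r+1$ vertices each, or
arbitrary affine images of compact convex subsets of $\R^r$, gives rank at most
$r$. All the test problems of \cite{QA} have rank at most $2$.}
\end{Example}

\begin{Example}{\rm
Let $\Omega\subset\R^r$ be compact and convex, and let $B(t)$ be an $n\times r$
matrix depending continuously on $t\in[0,1]$. The set of integrals
$\int_0^1B(t)v(t)\,dt$ over measurable controls $v(t)\in\Omega$ has support
function $\int_0^1\sigma_\Omega(B(t)^\top u)\,dt$. Riemann sums show that it has
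rank at most $r$. Corollary \ref{answer} thus applies to the reachable set of a
linear system with $r$ inputs, in any state dimension.}
\end{Example}

\begin{Example}{\rm
Let $Q$ be as in Corollary \ref{answer}, and let $G:\R^n\to\R$ be convex with an
$M$-Lipschitz gradient. Take $f=\sigma_Q$ and $\varphi(u)=G^*(-u)$, so that
$\gamma=1/M$. For $\ell=\la x,\cdot\ra$ we have $z(\ell)=-\nabla G(x)$ and
$\Lambda(\ell)=-G(x)$. The Fenchel inequality gives
$G(x)-\min_QG\le\gap(u,\ell)$. Hence the upper bounds of Corollary \ref{answer}
hold for minimizing $G$ over $Q$, with $MD^2$ in place of $D^2$.}
\end{Example}

\begin{Example}{\rm
Let $f(u)=\sum_i\phi_i(B_iu)$, where each $\phi_i:\R^r\to\R$ is convex and
Lipschitz, and suppose that $f$ is $M$-Lipschitz on $\R^n$. Then
$f\in\mathcal F(r,2M)$. Let $X$ be a closed convex set onto which we can project,
and suppose that $f$ has a minimizer over $X$ of norm at most $R$. Take
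$\varphi=\frac\gamma2\|\cdot\|^2$ on $X$ and $\varphi=+\infty$ elsewhere, with
$\gamma=2M/(R\tau)$. By \eqref{gap}, a $\tau$-solver returns $u\in X$ with
$$\E f(u)-\min_Xf\le\frac{\gamma R^2}2+\frac{4M^2}{\gamma\tau^2}=\frac{3MR}\tau.$$
For fixed $r$, expected accuracy $\epsilon\le MR$ therefore needs only
$O(MR/\epsilon)$ rounds, or $O((MR/\epsilon)^{1.281})$ subgradients of $f$ in
total. The algorithm knows neither the $B_i$ nor the $\phi_i$, and it may query
points outside $X$. For general convex Lipschitz functions in high dimension, the
total number of calls is of order $(MR/\epsilon)^2$ \cite{NY}, and polynomially
many calls per round do not reduce the number of rounds by more than logarithmic
factors \cite{BJ}. The class covers multiclass hinge losses with at most $r$
classes, and Lagrangian duals of resource allocation problems in which each agent
uses bounded amounts of at most $r$ goods.}
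\end{Example}

\section{Conclusions}

A Minkowski sum of ellipsoids and convex sets of bounded dimension is easier to
project onto than a general convex set, even when only support points of the
whole sum are visible. With randomization, the dimension-free number of rounds is
$\Theta(D/\sqrt\epsilon)$, and the total number of support points can be reduced
from order $1/\epsilon$ to order $\epsilon^{-0.641}$. We have not closed the gap
between this exponent and the lower bound $1/2$. The powers of $r$ in our bounds
are not claimed to be optimal, and we do not know the corresponding complexity
for deterministic algorithms.

\end{document}
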